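\documentclass[12pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Efficient recovery of complex dictionary-sparse signals from phaseless measurements at the low-degree threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
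\maketitle

\textbf{Abstract:}
A complex signal with few analysis coefficients in a dictionary is determined by few phaseless measurements. However, the known guarantees for general dictionaries concern non-convex programs or assume a good initial guess. Already for the standard basis, efficient algorithms appear to need many more Gaussian measurements than uniqueness does. In this paper, we identify the quantity that governs this cost for every dictionary, and more generally for every seminorm prior. It is defined through the first $r$ frame potentials of the signal class, and we call it the apparent dimension. First, we introduce balanced certificates, and show that a certificate leads to stable recovery by eigenvector computations and convex programs. Then, we prove that every signal class has a certificate of size $n^{O(r)}$ whose measurement cost is at most $O(\log^5 n)$ times its apparent dimension. The certificate depends only on the class and is prepared in advance. Conversely, well below the apparent dimension, no polynomial of degree $2r$ can even detect the signal. For example, signals of normalized total variation $V$ have threshold $V^{4/3}$ up to logarithmic factors, although about $V$ linear measurements suffice to approximate them.

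\section{Introduction}\label{sec:I}

\subsection{Sparse Phase Retrieval}

In phase retrieval, a signal $x_0\in\C^n$ has to be found, up to a unimodular factor, from
\begin{equation}\label{model}
y_i=|\langle a_i,x_0\rangle|^2+e_i,\qquad i=1,\dots,m,\qquad \|e\|_2\le\varepsilon .
\end{equation}
Throughout, $\langle u,v\rangle=u^*v$, and the $a_i$ are independent standard complex Gaussian vectors, so that $\E a_ia_i^*=I$.

If $x_0$ is $k$-sparse, then $O(k\log(2n/k))$ measurements determine it stably. This is due to Eldar and Mendelson \cite{EM14} in the real case, and to Xia and Xu \cite{XX21} in the complex case. The known polynomial-time methods use about $k^2$ measurements in the worst case. Li and Voroninski \cite{LV13} obtained $O(k^2\log n)$ for a lifted convex program, and showed that this program cannot avoid the square; see also \cite{OJFEH15}. Iterative algorithms were analyzed by Cai, Li and Ma \cite{CLM16}, and an instance optimal one by Chen and Maleki \cite{CM26}. Jagatap and Hegde \cite{JH17} treated block-sparse signals.

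Gaps of this kind are commonly studied by testing the problem against polynomials of bounded degree \cite{KWB19}. For sparse phase retrieval and related models, such lower bounds appear in \cite{AV23,DPLB24}. For sparse principal component analysis, Ding et al.\ \cite{DKWB24} matched them over a whole range of running times. In each of these cases, the matching algorithm is designed for one particular structure.

\subsection{Dictionary-Sparse Phase Retrieval}

Let $D\in\C^{n\times N}$ be a dictionary. Gao \cite{Gao17} studied phaseless recovery by minimizing $\|D^*x\|_1$, and proved stability for real signals. Xia and Huo \cite{XH25} considered the complex model
\begin{equation}\label{analysis}
\min_{x\in\C^n}\|D^*x\|_1\qquad\mbox{subject to}\qquad \big\|(|\langle a_i,x\rangle|^2)_{i}-y\big\|_2\le\varepsilon
\end{equation}
under a dictionary restricted isometry property. The constraint in (\ref{analysis}) is not convex, and they left the design of effective algorithms as an open problem.

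We allow any seminorm $f$ on $\C^n$ in place of $\|D^*\cdot\|_1$. This includes total variation, group norms, and the synthesis norm $\min\{\|z\|_1:Dz=x\}$ of a spanning dictionary. Write
\[
\cS(f,t):=\{h\in\C^n:\ \|h\|_2=1,\ f(h)\le t\}.
\]
Let $\cD:=\{h: f(x_0+sh)\le f(x_0)\mbox{ for some }s>0\}$ be the descent cone at $x_0$, and put
\begin{equation}\label{def:d}
d:=1+\E\Big(\sup_{h\in\cD,\ \|h\|_2\le1}\Re\langle a_1,h\rangle\Big)^2 .
\end{equation}
When the phases are known, minimizing $f$ starts to succeed at about $d$ measurements \cite{ALMT14}. Godeme and Fadili \cite{GF24} showed that essentially the same order suffices for the real non-convex phaseless program. Soltanolkotabi \cite{Sol17} reached this order by projected gradient descent, provided that it starts near $x_0$; see also \cite{HV16}. These results leave open how many measurements it takes to find a starting point efficiently.

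We answer this question in terms of a number $\dim_r\cS$, the \emph{apparent dimension} of a set $\cS$ of unit vectors. Roughly, it is the largest $\Delta$ for which some distribution on $\cS$ has its first $r$ frame potentials as small as those of the unit sphere of $\C^\Delta$. For every $f$, $t$ and $r$, we prove the following.
\begin{itemize}
\item Any signal with $f(x_0)\le t\|x_0\|_2$ is stably recovered from
\begin{equation}\label{intro}
m\ \ge\ C\big(\dim_r\cS(f,Ct)\cdot\log^5(2n)+d\big)
\end{equation}
measurements. The decoder uses eigenvector computations and convex programs of size polynomial in $m$ and $n^r$.
\item If $m+r$ is much smaller than $\dim_r\cS(f,t)$, then there is a distribution of such signals whose measurements no polynomial of degree $2r$ can distinguish from noise.
\end{itemize}
The constant $C$ is absolute, so the logarithmic loss does not grow with $r$. Thus, if low-degree polynomials can detect every distribution on a slightly larger class, then every signal of the class can be recovered. The decoder in (\ref{intro}) uses a list of matrices that depends only on $(f,t,r)$, and we do not claim that the best list is easy to compute. For $f=\|D^*\cdot\|_1$, we also give a list that is computable in polynomial time. To our knowledge, no matching bounds were known for general dictionaries or general convex priors.

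Several ideas in the proofs have earlier sources. Using one large coordinate as a phase reference appears in \cite{WR21}. Precomputed features correlated with all sparse combinations were studied for linear regression in \cite{KKMR23}. Minimax arguments over priors characterize statistical query complexity \cite{Fel17}, and Hopkins et al.\ \cite{HKP17} convert sum-of-squares tests into spectral tests. The main new step here uses the canonical form of a tensor train \cite{Vid03} to convert a polynomial test of arbitrary degree into matrices that are \emph{linear} in the signal. Their row and column variances are balanced, and this lets us pass from detection to recovery with only a logarithmic loss.

Sect.~\ref{sec2} defines balanced certificates and proves that they give stable recovery. Sect.~\ref{sec3} shows that their optimal cost is the apparent dimension, proves the lower bound, and works out two examples. Sect.~\ref{sec:C} concludes.

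\section{Balanced Certificates}\label{sec2}

In this section, the signal $x_0\neq0$ and the noise $e$ in (\ref{model}) are arbitrary, but fixed independently of the $a_i$. The bound $\varepsilon$ is known. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the operator norm. Eigenvalue problems and convex programs are assumed to be solved exactly. For $f=\|D^*\cdot\|_1$, all the programs below are semidefinite programs.

Let $L(h)=\sum_{j=1}^nh_jL^j$ be a linear map from $\C^n$ to a space of rectangular matrices. Its \emph{size} is the larger of the two dimensions of these matrices. Set
\[
\alpha(L):=\Big\|\sum_j(L^j)^*L^j\Big\|,\qquad \beta(L):=\Big\|\sum_jL^j(L^j)^*\Big\| .
\]
Transposition exchanges $\alpha$ and $\beta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\|L(h)\|^2\le\min\{\alpha(L),\beta(L)\}\,\|h\|_2^2 .
\end{equation}

\begin{Definition}[Balanced certificate]\label{cert}
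The map $L$ is balanced if $\alpha(L)\beta(L)\le1$. Let $L_1,\dots,L_J$ be nonzero balanced maps of sizes $n_1,\dots,n_J$, and put $\Lambda_l:=\log(2nJn_l)$. They form a certificate of cost $M$ for a set $\cS$ of unit vectors if every $h\in\cS$ satisfies
\begin{equation}\label{certineq}
\|L_l(h)\|^4\ge\frac{\Lambda_l}{M}\qquad\mbox{for some }l .
\end{equation}
\end{Definition}

For example, the single map $h\mapsto\operatorname{diag}(h)$ is a certificate of cost $k^2\log(2n^2)$ for $\cS(\|\cdot\|_1,\sqrt k)$. By (\ref{CS}), a certificate for a nonempty set always has $M\ge\log(2n)$. The next theorem shows that the cost is a sufficient number of measurements.

\begin{Theorem}\label{recovery}
Let $f$ be a seminorm with $f(x_0)\le t\|x_0\|_2$, and let a certificate of cost $M$ for $\cS(f,Ct)$ be given. Suppose that
\[
m\ge C(M+d)\qquad\mbox{and}\qquad \varepsilon\le c\sqrt m\,\|x_0\|_2^2 .
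\]
Then there is an algorithm whose iterates satisfy, with probability at least $1-1/n$,
\begin{equation}\label{error}
\min_{|\omega|=1}\|\omega z_j-x_0\|_2\le2^{-j}\|x_0\|_2+\frac{C\varepsilon}{\sqrt m\,\|x_0\|_2}\qquad\mbox{for all }j\ge0 .
\end{equation}
Computing $z_j$ takes at most $J+1$ eigendecompositions and $j+1$ convex programs with objective $f$, each of size polynomial in $m$, $n$ and $\sum_ln_l$.
\end{Theorem}

The proof rests on two lemmas. For a map $L$, let $\cL$ be the linear map on Hermitian matrices determined by $\cL(zz^*)=L(z)^*L(z)$.

\begin{Lemma}\label{conc}
Let $L$ have size $p$, with $\alpha(L)\le1/\nu$ and $\beta(L)\le\nu$ for some $\nu\ge1$. Let $w_i\in\{0,1\}$ be a function of $a_i$, and set $Y=\frac1b\sum_{i=1}^bw_i(a_ia_i^*-I)$. Then, for $0<\delta\le1/\nu$,
\[
\mathbb P\{\|\cL(Y-\E Y)\|>\delta\}\le4p\exp(-b\delta^2/32).
\]
\end{Lemma}

\begin{proof}
Put $G_i=L(a_i)$. We first show that
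\begin{equation}\label{wick}
\|\E(G_i^*G_i)^q\|\le q!\,\nu^{q-2},\qquad q\ge2,
\end{equation}
by bounding pairings as in \cite{Buc01}. By Wick's formula, the expectation is a sum over the $q!$ pairings of the starred factors with the unstarred ones. Each pairing contributes a product of $2q$ matrices $(L^j)^*$ and $L^j$, summed over $q$ indices, each of which occurs twice.

Read such a product from right to left. The first occurrence of an index acts as one of the operators $\xi\mapsto(L^j\xi)_j$ and $\xi\mapsto((L^j)^*\xi)_j$. The second occurrence acts as the adjoint of one of these. Both act as the identity on the other open indices. Each operator has norm $\sqrt{\alpha(L)}$ or $\sqrt{\beta(L)}$, and the first and last have norm $\sqrt{\alpha(L)}$. Hence a pairing has norm at most $\alpha(L)\nu^{q-1}\le\nu^{q-2}$, which proves (\ref{wick}).

Let $S_i=w_iG_i^*G_i$. For $|\theta|\le1/(2\nu)$, the bound (\ref{wick}) gives
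\[
\log\E\exp(\theta S_i)\preceq\E\exp(\theta S_i)-I\preceq\theta\,\E S_i+2\theta^2I .
\]
Independent Hermitian matrices satisfy $\E\tr\exp(\sum X_i)\le\tr\exp(\sum\log\E\exp X_i)$ \cite[Lemma~3.4]{Tro12}. Applying this to the matrices $\theta S_i$ and the constant matrix $-\theta\sum\E S_i$, we get
\[
\E\tr\exp\Big(\theta\sum_i(S_i-\E S_i)\Big)\le p\exp(2b\theta^2).
\]
Take $\theta=\pm\delta/8$. By Markov's inequality, $\|\frac1b\sum(S_i-\E S_i)\|\le\delta/2$ except with probability $2p\exp(-b\delta^2/32)$. The remaining part of $\cL(Y-\E Y)$ is $-\frac1b\sum(w_i-\E w_i)\cL(I)$. Since $\|\cL(I)\|\le1$, Hoeffding's inequality bounds it by $\delta/2$ except with probability $2\exp(-b\delta^2/2)$.
\end{proof}

The second lemma is a standard application of the small-ball method; see \cite{Tro14}. The symbol $\circ$ denotes the entrywise product.

\begin{Lemma}\label{local}
Let $x=x_0/\|x_0\|_2$, and fix $z_0$ with $\|z_0-x\|_2\le1/2$. Let $A$ have rows $a_1^*,\dots,a_b^*$, where $b\ge Cd$. There are absolute constants $c_1>0$ and $C_1\ge2$ such that, with probability at least $1-C\exp(-cb)$, every $h\in\cD$ with $\Im\langle z_0,h\rangle=0$ satisfies
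\[
\|Ah\|_2^2\le C_1b\|h\|_2^2\qquad\mbox{and}\qquad\|\Re(\overline{Ax}\circ Ah)\|_1\ge c_1b\|h\|_2 .
\]
\end{Lemma}

\begin{proof}
We may take $\|h\|_2=1$. The maps $h\mapsto\Re Ah$ and $h\mapsto\Im Ah$ are real Gaussian matrices on $\mathbb R^{2n}$. Chevet's inequality \cite{Ver18} gives $\E\sup_h\|Ah\|_2\le C(\sqrt b+\sqrt d)$, and Gaussian concentration yields the first bound.

For the second, put $\zeta_i(h)=\Re\langle a_ia_i^*x,h\rangle$. Since $|\Im\langle x,h\rangle|=|\Im\langle x-z_0,h\rangle|\le1/2$,
\[
\E\zeta_i(h)^2=2(\Re\langle x,h\rangle)^2+\tfrac12(1-|\langle x,h\rangle|^2)\ge\tfrac38,\qquad \E\zeta_i(h)^4\le24 .
\]
By the Paley--Zygmund inequality, $\E\min\{|\zeta_i(h)|,1\}\ge3c_1$ for an absolute $c_1>0$.

Let $g=b^{-1/2}\sum_i\epsilon_ia_ia_i^*x$, with independent random signs $\epsilon_i$. Then $\E|\langle x,g\rangle|^2=2$. Given the numbers $\epsilon_i$ and $a_i^*x$, the projection of $g$ onto $x^\perp$ is a standard Gaussian vector of $x^\perp$ multiplied by $(\frac1b\sum|a_i^*x|^2)^{1/2}$. Hence $\E\sup_h\Re\langle g,h\rangle\le C\sqrt d$ by (\ref{def:d}). Symmetrization and contraction now give
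\[
\E\inf_h\frac1b\sum_i\min\{|\zeta_i(h)|,1\}\ge3c_1-C\sqrt{d/b}\ge2c_1 .
\]
By the bounded difference inequality, the infimum is at least $c_1$ except with probability $\exp(-2c_1^2b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recovery}]
Split the measurements into four batches of size $b=\lfloor m/4\rfloor$. Let $\eta>0$ be a small absolute constant. The constants in the theorem are chosen after $\eta$.

\textbf{Step 1}: Normalize the data.

Let $T$ be the mean of the $y_i$ in the first batch. Except with probability $2\exp(-c\eta^2b)$, we have $|T/\|x_0\|_2^2-1|\le\eta$. Condition on such a batch, divide $y,e,\varepsilon$ by $T$, and divide $x_0$ by $\sqrt T$. We may then assume
\[
\big|\|x_0\|_2-1\big|\le\eta,\qquad\varepsilon\le\eta\sqrt b .
\]
Put $x=x_0/\|x_0\|_2$. Let $w_i=1$ if $y_i>1$, and $w_i=0$ otherwise. Since $|a_i^*x|^2$ is a standard exponential variable,
\[
\E\,w_i(a_ia_i^*-I)=t_i\exp(-t_i)\,xx^*,\qquad t_i:=\max\{(1-e_i)/\|x_0\|_2^2,\,0\}.
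\]
Form the matrices $Y$ and $Y'$ of Lemma~\ref{conc} from the second and third batches. The mean of $|t_i-1|$ over a batch is $O(\eta)$. So $\E Y$ and $\E Y'$ are multiples of $xx^*$ with coefficients in $[1/4,1/2]$. We can therefore write
\[
\E Y'=x'x'^*,\qquad\E Y=\kappa\,x'x'^*,\qquad\tfrac12\le\kappa\le2,
\]
where $x'$ is a multiple of $x$ with $1/2\le\|x'\|_2\le1$. Its phase will be chosen below.

\textbf{Step 2}: Construct a convex set that contains $x'$.

After transposing, we may assume $\alpha(L_l)\le\beta(L_l)$ for each $l$. Put
\[
\nu_l:=1/\alpha(L_l)\ge1,\qquad\delta_l:=32\sqrt{\Lambda_l/b},
\]
so that $\beta(L_l)\le\nu_l$. Let $\lambda_l$ be the largest eigenvalue of $\cL_l(Y)$. Call $l$ \emph{active} if $\nu_l\delta_l\le1$ and $\lambda_l\ge8\delta_l$. By Lemma~\ref{conc}, we may assume
\begin{equation}\label{ev1}
\|\cL_l(Y)-\kappa L_l(x')^*L_l(x')\|\le\delta_l\qquad\mbox{whenever }\nu_l\delta_l\le1 .
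\end{equation}
Using (\ref{ev1}) when $\nu_l\delta_l\le1$, and (\ref{CS}) otherwise, we obtain
\begin{equation}\label{inactive}
\|L_l(x')\|^2\le18\delta_l\qquad\mbox{for every inactive }l .
\end{equation}

Suppose that some index is active. Choose the active index $o$ with the largest value of $\nu_o\lambda_o$, and let $\xi$ be a unit top eigenvector of $\cL_o(Y)$. Define $Q\succeq0$ by $z^*Qz=\|L_o(z)\xi\|_2^2$, and let $U$ be an orthonormal eigenbasis of $Q$. We have $\tr Q\le1/\nu_o$, while (\ref{ev1}) gives $x'^*Qx'\ge(\lambda_o-\delta_o)/2$. Hence
\begin{equation}\label{anchor}
\max_{u\in U}|\langle x',u\rangle|^2\ge\nu_o(\lambda_o-\delta_o)/2 .
\end{equation}

The matrix $E:=Y'-x'x'^*$ is independent of $U$ and of the active set. For active $l$ and $u\in U$, consider
\[
K(z):=\frac1{\sqrt2}\begin{pmatrix}\nu_l^{-1/2}L_l(z)\\ (u^*z)I\end{pmatrix}.
\]
This map has size at most $2n_l$, and $\alpha(K),\beta(K)\le1$. The right-hand blocks of $2K(z)K(z)^*$ are $\nu_l^{-1/2}L_l(zz^*u)$ and $(u^*zz^*u)I$. Apply Lemma~\ref{conc} to the transpose of $K$, with $\nu=1$ and $\delta=\delta_l/2$. We may thus assume
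\begin{equation}\label{ev2}
\|L_l(Eu)\|\le\sqrt{\nu_l}\,\delta_l,\qquad|u^*Eu|\le\delta_l\qquad\mbox{for all active $l$ and all $u\in U$}.
\end{equation}
The probability that (\ref{ev1}) or (\ref{ev2}) fails is at most $\sum_l12nn_l\exp(-8\Lambda_l)\le1/(2n)$.

Choose $u\in U$ to maximize $\hat\gamma:=u^*Y'u$. By (\ref{anchor}), (\ref{ev2}) and the choice of $o$, every active $l$ satisfies
\begin{equation}\label{gamma}
\hat\gamma\ge\frac{\nu_o(\lambda_o-3\delta_o)}2\ge\frac{\nu_o\lambda_o}4\ge\frac{\nu_l\lambda_l}4\ge2\nu_l\delta_l,
\qquad
\|L_l(x')\|^2\le\frac94\lambda_l\le9\hat\gamma .
\end{equation}
Set $v:=Y'u/\sqrt{\hat\gamma}$ and $\gamma:=|\langle x',u\rangle|^2$. Fix the phase of $x'$ so that $\langle x',u\rangle\ge0$. Then
\[
v-x'=\big(\sqrt{\gamma/\hat\gamma}-1\big)x'+Eu/\sqrt{\hat\gamma}.
\]
For active $l$ we have $|\gamma-\hat\gamma|\le\delta_l$, so (\ref{ev2}) and (\ref{gamma}) give
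\begin{equation}\label{active}
\|L_l(v-x')\|\le\frac{\delta_l}{\hat\gamma}\cdot3\sqrt{\hat\gamma}+\delta_l\sqrt{\frac{\nu_l}{\hat\gamma}}\le4\delta_l\sqrt{\frac{\nu_l}{\hat\gamma}}\le3\sqrt{\delta_l}.
\end{equation}

Put $v_l=v$ for active $l$, and $v_l=0$ otherwise. By (\ref{inactive}) and (\ref{active}), the convex set
\[
\cC:=\{z:\ \|z\|_2\le1,\ \ \|L_l(z-v_l)\|\le5\sqrt{\delta_l}\ \mbox{ for all }l\}
\]
contains $x'$. This also holds, with any phase of $x'$, if no index is active.

\textbf{Step 3}: Obtain a starting point.

Every $z\in\cC$ satisfies $\|L_l(z-x')\|^4\le10^4\delta_l^2=C_2\Lambda_l/b$ for all $l$, where $C_2=10^4\cdot32^2$. Let $\cS$ be the set for which the certificate is given. By (\ref{certineq}),
\begin{equation}\label{key}
z\in\cC,\quad\frac{z-x'}{\|z-x'\|_2}\in\cS\qquad\Longrightarrow\qquad\|z-x'\|_2^4\le\frac{C_2M}b .
\end{equation}
Let $z$ minimize $f$ over $\cC$. Then $f(z)\le f(x')\le t$, and so $f(z-x')\le2t$. If $\|z-x'\|_2>\eta$, the direction of $z-x'$ belongs to $\cS(f,2t/\eta)$. This contradicts (\ref{key}) once $C\ge2/\eta$ and $b\ge C_2M/\eta^4$. Therefore $\|z-x'\|_2\le\eta$.

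Put $z_0=z/\|z\|_2$, and multiply $x_0$ by a unimodular number so that $\langle z_0,x_0\rangle>0$. This changes neither the data nor $d$. We obtain
\begin{equation}\label{start}
\|z_0-x\|_2\le4\eta,\qquad\|z_0-x_0\|_2\le\rho_0:=5\eta .
\end{equation}

\textbf{Step 4}: Refine the estimate.

Let $A$, $y$ and $e$ now refer to the fourth batch. We may assume that the conclusions of Lemma~\ref{local} hold, and that $\|A(z_0-x_0)\|_2^2\le C_1b\|z_0-x_0\|_2^2$. Define
\[
\rho_{j+1}:=\frac{\rho_j}2+\frac{4\varepsilon}{c_1\sqrt b}.
\]
If $\eta$ and then $c$ are small enough, we have $\rho_j\le\rho_0\le c_1/(8C_1)$ for all $j$. We linearize the intensities, as in the prox-linear method of \cite{DR19}. Let $z_{j+1}$ minimize $f(z)$ subject to
\begin{equation}\label{refine}
\Im\langle z_0,z\rangle=0,\qquad\big\|2\Re(\overline{Az_j}\circ Az)-|Az_j|^2-y\big\|_1\le C_1b\rho_j^2+\sqrt b\,\varepsilon .
\end{equation}
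We prove by induction that $\|z_j-x_0\|_2\le\rho_j$ and $\|A(z_j-x_0)\|_2^2\le C_1b\rho_j^2$. Both hold for $j=0$.

At $z=x_0$, the residual in (\ref{refine}) equals $-|A(z_j-x_0)|^2-e$. Hence $x_0$ is feasible. Let $z$ be any feasible point with $f(z)\le f(x_0)$, and put $h=z-x_0$. Then $h\in\cD$ and $\Im\langle z_0,h\rangle=0$. Subtracting the two residuals and using Lemma~\ref{local}, we get
\begin{align*}
C_1b\rho_j^2+\sqrt b\,\varepsilon
&\ge\|\Re(\overline{Az_j}\circ Ah)\|_1\\
&\ge\|\Re(\overline{Ax_0}\circ Ah)\|_1-\|A(z_j-x_0)\|_2\|Ah\|_2\\
&\ge\Big(\frac{c_1}2-C_1\rho_j\Big)b\|h\|_2\ \ge\ \frac{c_1}4b\|h\|_2 .
\end{align*}
Thus $\|h\|_2\le\rho_{j+1}$ and $\|Ah\|_2^2\le C_1b\rho_{j+1}^2$. In particular, the minimum is attained, and the induction is complete.

Finally, $\rho_j\le2^{-j}\rho_0+8\varepsilon/(c_1\sqrt b)$. Undoing the normalization gives (\ref{error}). Since $M\ge\log(2n)$, the failure probabilities in Steps 1 and 4 add up to at most $1/(2n)$.
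\end{proof}

\begin{Remark}\label{approx}
Steps 1--3 do not involve $d$. By (\ref{start}), $m\ge CM$ measurements already give relative error at most $1/10$. The additional $O(d)$ measurements serve only to make the recovery exact, and minimization of $f$ needs them even when the phases are known.
\end{Remark}

The same argument gives a correlated estimate without any convexity of the signal model. One may take for $\mathcal X$ below the unit vectors $Dz$ with $z$ $k$-sparse, however coherent $D$ is.

\begin{Corollary}\label{weak}
Let $\mathcal X$ be a set of unit vectors containing $x=x_0/\|x_0\|_2$, and let $0<\theta<1$. Suppose that a certificate of cost $M$ is given for
\[
\mathcal X_\theta:=\{h:\ \|h\|_2=1,\ |\langle h,g\rangle|^2\ge1-\theta^2\mbox{ for some }g\in\mathcal X\}.
\]
If $m\ge CM/(1-\theta)^4$ and $\varepsilon\le c\sqrt m\|x_0\|_2^2$, then with probability at least $1-1/n$, the shortest vector $z$ of $\cC$ satisfies $|\langle z,x\rangle|>\theta\|z\|_2$.
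\end{Corollary}

\begin{proof}
If $\|z\|_2\le\theta\|x'\|_2$, then the direction of $z-x'$ lies in $\mathcal X_\theta$, and $\|z-x'\|_2\ge(1-\theta)/2$. This contradicts (\ref{key}). Since $\cC$ is convex and contains $x'$, it follows that $\Re\langle z,x'\rangle\ge\|z\|_2^2>\theta\|z\|_2\|x'\|_2$.
\end{proof}

For the analysis model, one convex program produces a certificate. Let $\|W\|_{2,\infty}$ be the largest Euclidean norm of a row of $W$, and for $t>0$ define
\[
\Gamma(D,t):=\min_{W\in\C^{N\times n}}\ \|I-DW\|_F^2+t^4\|W\|_{2,\infty}^4 .
\]
Note that $\Gamma(D,Ct)\le C^4\,\Gamma(D,t)$ for $C\ge1$.

\begin{Proposition}\label{computable}
For every dictionary $D$, a certificate of cost $256\,\Gamma(D,t)\log(4n(n+N))$ for $\cS(\|D^*\cdot\|_1,t)$ can be computed in polynomial time. It has at most two maps, of size at most $\max\{n,N\}$.
\end{Proposition}

\begin{proof}
Let $W$ be optimal, $R=I-DW$ and $\tau=\|W\|_{2,\infty}$. Let $\Pi$ project onto the span of the right singular vectors of $R$ with singular value above $1/4$. Its rank $p$ is at most $16\|R\|_F^2$. The maps
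\[
L_1(h)=p^{-1/4}\,\Pi h,\qquad L_2(h)=\tau^{-1}\operatorname{diag}\big(W(I-\Pi)h\big)
\]
are balanced; we omit either one if its numerator vanishes. Let $h$ belong to the class, and put $h'=(I-\Pi)h$. If $\|\Pi h\|_2^2\ge1/2$, then $\|L_1(h)\|^4\ge1/(4p)$. Otherwise,
\[
\tfrac12<h^*h'=(D^*h)^*Wh'+h^*Rh'\le t\|Wh'\|_\infty+\tfrac14,
\]
and so $\|L_2(h)\|^4\ge(4t\tau)^{-4}$.
\end{proof}

\begin{Remark}\label{parseval}
Suppose that $DD^*=I$ and that $D^*x_0$ is $k$-sparse. We may take $t=\sqrt k$, and the choice $W=D^*$ gives $\Gamma(D,t)\le k^2$. Every $h\in\cD$ satisfies $\|D^*h\|_1\le2\sqrt k\|h\|_2$, so $d\le Ck\log(2N)$. Therefore $O(k^2\log(2N))$ measurements give, in polynomial time, an error bound of the form stated in \cite{XH25} for the non-convex model (\ref{analysis}). When $D=I$, this is the order obtained in \cite{LV13,CLM16}.
\end{Remark}

\section{Apparent Dimension}\label{sec3}

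In this section, we determine the smallest cost of a certificate. For a probability measure $\pi$ on unit vectors, the $j$th frame potential \cite{Wel74,BF03} is
\[
\mathrm{FP}_j(\pi):=\E|\langle h,h'\rangle|^{2j}=\big\|\E\,(h\otimes\bar h)^{\otimes j}\big\|_2^2,
\]
where $h$ and $h'$ are drawn independently from $\pi$.

\begin{Definition}[Apparent dimension]\label{dim}
For a nonempty compact set $\cS$ of unit vectors and an integer $r\ge1$, let
\[
\dim_r\cS:=\max_\pi\ \min_{1\le j\le r}\ \frac{j}{\mathrm{FP}_j(\pi)^{1/j}},
\]
where $\pi$ ranges over the probability measures on $\cS$.
\end{Definition}

The maximum is attained by compactness, and it does not increase with $r$. Since $\mathrm{FP}_1(\pi)=\|\E hh^*\|_F^2\ge1/n$, we have $1\le\dim_r\cS\le n$. The unit sphere of a $q$-dimensional subspace has apparent dimension $q$ for every $r$, because its uniform measure has $\mathrm{FP}_j=\binom{q+j-1}{j}^{-1}\le(j/q)^j$.

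To state the lower bound, let $\mathbb P_\pi$ be the law of $(a_i,y_i)_{i\le m}$ when $x_0$ is drawn from $\pi$ and $e=0$. Let $\mathbb Q$ be the law under which the $y_i$ are independent standard exponential variables, independent of the $a_i$.

\begin{Theorem}\label{main}
Let $\cS\subset\C^n$ be a nonempty compact set of unit vectors, let $r\ge1$, and put $\Delta=\dim_r\cS$.
\begin{enumerate}
\item[(i)] The set $\cS$ has a certificate of cost $C\Delta\log^5(2n)$, consisting of at most $Cn^3$ maps of size at most $n^r$.
\item[(ii)] Every certificate for $\cS$ with $\max_l\Lambda_l\le r$ has cost at least $\Delta/15$.
\item[(iii)] There is a probability measure $\pi$ on $\cS$ with the following property. Let $F\in L^2(\mathbb Q)$ be a polynomial of degree at most $2r$ in the real and imaginary parts of the $a_i$, with coefficients that are arbitrary functions of $y$. If $m+r\le\Delta/6$, then
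\[
|\E_{\mathbb P_\pi}F-\E_{\mathbb Q}F|^2\le\frac{6(m+r)}{\Delta}\operatorname{Var}_{\mathbb Q}F .
\]
\end{enumerate}
In particular, for every seminorm $f$ and every $r$, the recovery guarantee of Theorem~\ref{recovery} holds under condition (\ref{intro}), with programs of size polynomial in $m$ and $n^r$.
\end{Theorem}

The main tool is the following lemma, which bounds a multilinear form by balanced linear maps.

\begin{Lemma}\label{train}
Let $T$ be a multilinear form on $(\C^n)^q$ whose coefficient tensor has Euclidean norm at most $1$. Let $0<\theta\le1$ and $s_0=\lceil2\log_2(14/\theta)\rceil$. There are at most $q(2s_0+1)$ balanced maps, of size at most $n^{\lfloor q/2\rfloor}$, with the following property. If $h_1,\dots,h_q$ are unit vectors with $|T(h_1,\dots,h_q)|\ge\theta^q$, then
\[
\|L(h_j)\|\ge\frac{\theta}{3(2s_0+1)}
\]
for one of these maps $L$ and some $j$.
\end{Lemma}

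\begin{proof}
Identify $T$ with its coefficient tensor. We may assume $\|T\|_2=1$. We first recall the canonical form of \cite{Vid03}. For $0\le j\le q$, take the singular value decomposition that separates the first $j$ factors from the others:
\[
T=\sum_a\sigma_{j,a}\,\phi_{j,a}\otimes\psi_{j,a},\qquad0<\sigma_{j,a}\le1 .
\]
It has at most $n^{\lfloor q/2\rfloor}$ terms. At the two ends, we take $\phi_0=\psi_q=1$ and $\psi_0=\phi_q=T$. Put $\Sigma_j=\operatorname{diag}(\sigma_{j,a})_a$, so that $\Sigma_0=\Sigma_q=1$.

Let $\mathbf 1_i$ denote the standard basis vectors of $\C^n$. Each $\phi_{j,b}$ is a contraction of $T$ over its last $q-j$ factors, so it lies in $\operatorname{span}\{\phi_{j-1,a}\}_a\otimes\C^n$. The analogous statement holds for $\psi_{j-1,a}$. Thus there are matrices $A_j^i$ and $B_j^i$ with
\[
\phi_{j,b}=\sum_{a,i}A_j^i(a,b)\,\phi_{j-1,a}\otimes\mathbf 1_i,\qquad
\psi_{j-1,a}=\sum_{i,b}B_j^i(a,b)\,\mathbf 1_i\otimes\psi_{j,b}.
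\]
Orthonormality gives
\begin{equation}\label{iso}
\sum_i(A_j^i)^*A_j^i=I,\qquad\sum_iB_j^i(B_j^i)^*=I .
\end{equation}
Comparing the coefficients of $\phi_{j-1,a}\otimes\mathbf 1_i\otimes\psi_{j,b}$ in $T$ gives $A_j^i\Sigma_j=\Sigma_{j-1}B_j^i$. Hence we can define
\begin{equation}\label{W}
W_j^i:=\Sigma_{j-1}^{-1/2}A_j^i\,\Sigma_j^{1/2}=\Sigma_{j-1}^{1/2}B_j^i\,\Sigma_j^{-1/2},\qquad W_j(h):=\sum_ih_iW_j^i .
\end{equation}
The recursion for $\phi_j$ shows that $T_{i_1\dots i_q}=A_1^{i_1}\cdots A_q^{i_q}$. The diagonal factors in (\ref{W}) cancel in a product, so
\[
T(h_1,\dots,h_q)=W_1(h_1)\cdots W_q(h_q).
\]
Under the hypothesis of the lemma, $\|W_j(h_j)\|\ge\theta$ for some $j$.

It remains to split $W_j$ into balanced pieces. For $a\in\mathbb Z$, let $P_{j,a}$ be the spectral projection of $\Sigma_j$ for the interval $(2^{-a-1},2^{-a}]$. Then $W_j=\sum_{s\in\mathbb Z}W_{j,s}$, where
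\[
W_{j,s}:=\sum_aP_{j-1,a+s}\,W_j\,P_{j,a}.
\]
Different terms of this sum occupy different rows and different columns. The first expression in (\ref{W}), together with (\ref{iso}), bounds $\alpha$. The second bounds $\beta$. We obtain
\[
\alpha(W_{j,s})\le\max_a2^{a+s+1}2^{-a}=2^{1+s},\qquad
\beta(W_{j,s})\le\max_a2^{-a-s}2^{a+1}=2^{1-s}.
\]
So $W_{j,s}/\sqrt2$ is balanced. Moreover, by (\ref{CS}),
\[
\sum_{|s|>s_0}\|W_{j,s}(h_j)\|\le2\sum_{s>s_0}2^{(1-s)/2}\le7\cdot2^{-s_0/2}\le\frac\theta2 .
\]
The maps $W_{j,s}/\sqrt2$ with $1\le j\le q$ and $|s|\le s_0$ therefore have the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{Step 1}: Construct the certificate in (i).

Define
\[
\Phi(h):=\bigoplus_{j=1}^r(\Delta/j)^{j/2}\,(h\otimes\bar h)^{\otimes j}.
\]
By Definition~\ref{dim}, every probability measure $\pi$ on $\cS$ has $\mathrm{FP}_j(\pi)\ge(j/\Delta)^j$ for some $j\le r$. Hence every point of the convex hull of $\Phi(\cS)$ has norm at least $1$. Let $T=\bigoplus_jT_j$ be the unit vector in the direction of the shortest point of this hull. Then
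\[
\Re\langle T,\Phi(h)\rangle\ge1\qquad\mbox{for all }h\in\cS .
\]
Since $\sum_j2^{-j}\le1$, each $h\in\cS$ has an index $j\le r$ with
\begin{equation}\label{level}
|\langle T_j,(h\otimes\bar h)^{\otimes j}\rangle|\ge2^{-j}(j/\Delta)^{j/2}=\theta_j^{2j},\qquad\theta_j:=\Big(\frac j{4\Delta}\Big)^{1/4}.
\end{equation}
The left side is at most $1$, so only indices $j\le4\Delta\le4n$ can occur. Also, $\theta_j\ge(4n)^{-1/4}$.

For each $j\le\min\{r,4\Delta\}$, apply Lemma~\ref{train} to the form $\langle T_j,\cdot\rangle$, with $q=2j$ and $\theta=\theta_j$. Collect all the nonzero maps obtained. Add the maps with conjugated coefficients, $h\mapsto\overline{L(\bar h)}$, to account for the slots that contain $\bar h$. This gives $J\le Cn^2\log(2n)$ balanced maps.

A map coming from level $j$ has size at most $n^j$, so its parameter satisfies $\Lambda\le Cj\log(2n)$. By (\ref{level}), every $h\in\cS$ has a level $j$ and a map $L$ of that level with
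\[
\|L(h)\|^4\ge\frac{c\,j}{\Delta\log^4(2n)}\ge\frac{\Lambda}{C\Delta\log^5(2n)} .
\]
This proves (i).

In the next two steps, $\pi$ attains the maximum in Definition~\ref{dim}. Thus
\begin{equation}\label{FP}
\mathrm{FP}_j(\pi)\le(j/\Delta)^j,\qquad1\le j\le r .
\end{equation}

\textbf{Step 2}: Bound the cost of any certificate from below.

Let $L$ be balanced, of size $p$. For $\mathbf i=(i_1,\dots,i_{2j})$, put $P_{\mathbf i}=(L^{i_1})^*L^{i_2}\cdots(L^{i_{2j-1}})^*L^{i_{2j}}$. Summing over the indices one at a time, we get
\[
\sum_{\mathbf i}|\tr P_{\mathbf i}|^2\le p\,\tr\sum_{\mathbf i}P_{\mathbf i}P_{\mathbf i}^*\le p^2\big(\alpha(L)\beta(L)\big)^j\le p^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E_\pi\|L(h)\|^{2j}\le\E_\pi\tr\big(L(h)^*L(h)\big)^j\le p\,\mathrm{FP}_j(\pi)^{1/2}.
\]
Suppose that a certificate as in (ii) has cost $M<\Delta/15$. For the $l$th map, take $j=\lceil\Lambda_l\rceil\le\min\{r,2\Lambda_l\}$. Markov's inequality and (\ref{FP}) give
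\[
\pi\{h:\|L_l(h)\|^4\ge\Lambda_l/M\}\le n_l(2M/\Delta)^{j/2}\le n_l\exp(-j)\le\frac1{2nJ}.
\]
Summing over $l$ shows that (\ref{certineq}) fails for some $h\in\cS$. This proves (ii).

\textbf{Step 3}: Bound the power of polynomial tests.

This is the usual second-moment computation \cite{KWB19,DPLB24}, in its complex form. Let $\ell_j$ be the Laguerre polynomials, which are orthonormal for the exponential distribution. For a multi-index $\mathbf j$, put $\ell_{\mathbf j}(y)=\prod_i\ell_{j_i}(y_i)$. For unit vectors $x,x'$, we use the classical identity
\begin{equation}\label{laguerre}
\E\,\ell_j(|a_1^*x|^2)\,\ell_j(|a_1^*x'|^2)=|\langle x,x'\rangle|^{2j}.
\end{equation}
It follows from Mehler's formula, since $\ell_j(|\zeta|^2)$ is a rotation-invariant Hermite polynomial of degree $2j$ in $\zeta\in\mathbb R^2$.

Let $A$ have rows $a_1^*,\dots,a_m^*$, and fix $x$ and $y$. The function
\[
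s\mapsto\E\big[F(A,y)\ \big|\ |Ax|^2=s\big]
\]
is a polynomial of degree at most $r$, because the phases of the entries of $Ax$ are independent and uniform. Expand it in Laguerre polynomials and evaluate at $s=y$. The vector $y$ has the same law under $\mathbb P_\pi$ and $\mathbb Q$. Averaging over $y$ and $x$, we obtain
\[
\E_{\mathbb P_\pi}F-\E_{\mathbb Q}F=\E_{\mathbb Q}[FR],\qquad
R:=\E_{x\sim\pi}\sum_{1\le|\mathbf j|\le r}\ell_{\mathbf j}(y)\,\ell_{\mathbf j}(|Ax|^2).
\]
We have $\E_{\mathbb Q}R=0$. By (\ref{FP}) and (\ref{laguerre}),
\[
\E_{\mathbb Q}R^2=\sum_{j=1}^r\binom{m+j-1}{j}\mathrm{FP}_j(\pi)\le\sum_{j=1}^r\Big(\frac{3(m+r)}\Delta\Big)^j\le\frac{6(m+r)}\Delta .
\]
The Cauchy--Schwarz inequality gives (iii).

The last assertion follows from Theorem~\ref{recovery} and part (i), applied to $\cS(f,Ct)$.
\end{proof}

\begin{Remark}
Detection is no harder than recovery. Given a unit estimate $z$, the statistic $y_i(|a_i^*z|^2-1)$ of a fresh measurement has mean $|\langle z,x_0\rangle|^2$ under $\mathbb P_\pi$, mean zero under $\mathbb Q$, and bounded variance. Parts (ii) and (iii) are unconditional statements about certificates and polynomials. For arbitrary efficient algorithms they are evidence of hardness in the sense of \cite{KWB19}, and not a proof.
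\end{Remark}

\begin{Remark}
The upper bound (\ref{intro}) uses the class $\cS(f,Ct)$, while the lower bound uses $\cS(f,t)$. The enlargement comes from taking differences of signals, just as recovery of $k$-sparse vectors uses a restricted isometry property of order a multiple of $k$. It affects only constants in the two examples below.
\end{Remark}

\begin{Remark}[Sparse vectors]\label{sparse}
Arrange $s^2$ orthonormal vectors in $s$ groups of $s$. Let $h$ be $s^{-1/2}$ times a sum, with random signs, of one uniformly chosen vector from each group. Then $s\langle h,h'\rangle$ is a sum of $Z$ independent signs, where $Z$ is binomial with parameters $s$ and $1/s$. The moments of $Z$ are at most those of a Poisson variable of mean $1$, so $\E Z^j\le j^j$. By Khintchine's inequality, $\mathrm{FP}_j\le(2j^2/s^2)^j$. Hence every compact set $\cS$ containing these vectors $h$ satisfies
\begin{equation}\label{lowerdim}
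\dim_r\cS\ge\frac{s^2}{2r}.
\end{equation}
Together with Remark~\ref{parseval}, this recovers the known threshold $k^2$, up to logarithms, for $k$-sparse vectors with $k^2\le n$.
\end{Remark}

The next example has a threshold that is neither linear nor quadratic in the number of linear measurements.

\begin{Corollary}[Total variation]\label{TV}
Let $f(h)=\sum_{j<n}|h_{j+1}-h_j|$ and $\cS=\cS(f,V/\sqrt n)$, where $4\le V\le n^{3/4}$. Any signal of $\cS$ can be recovered with relative error $1/10$, in polynomial time and with probability at least $1-1/n$, from $CV^{4/3}\log n$ phaseless measurements. On the other hand, $\dim_r\cS\ge cV^{4/3}/r$ for every $r$.
\end{Corollary}

\begin{proof}
Write $f=\|D^*\cdot\|_1$. Divide $\{1,\dots,n\}$ into $p\le n$ intervals of length at most $2n/p$, and let $R$ be the orthogonal projection onto the vectors that are constant on each interval. Let $(Wh)_j=-\sum_{i\le j}((I-R)h)_i$. Then $I-DW=R$. Each row of $W$ is supported on one interval and has entries of modulus at most $1$. Hence
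\[
\Gamma(D,V/\sqrt n)\le p+4V^4/p^2 .
\]
Take $p=\lceil V^{4/3}\rceil$, and apply Proposition~\ref{computable} and Remark~\ref{approx}.

For the lower bound, put $s=\lfloor(V/4)^{2/3}\rfloor$. Use Remark~\ref{sparse} with the normalized indicators of $s^2$ disjoint intervals of length $w=\lfloor n/s^2\rfloor\ge n/(2s^2)$. The resulting vectors satisfy $f(h)\le2\sqrt{s/w}\le V/\sqrt n$, so (\ref{lowerdim}) applies.
\end{proof}

For comparison, take $p=\lceil V\rceil$ in the same decomposition. For $h\in\cS$, it gives $|\langle a_1,h\rangle|\le\|Ra_1\|_2+(V/\sqrt n)\|Wa_1\|_\infty$. So the squared Gaussian width of $\cS$ is $O(V\log n)$, and this many linear measurements give constant accuracy.

\section{Conclusion}\label{sec:C}

Xia and Huo \cite{XH25} asked for effective algorithms for complex dictionary-sparse phase retrieval. We have given a stable decoder for every dictionary and every seminorm prior. With the best certificate, its initialization uses as few Gaussian measurements as low-degree polynomials need for detection alone, up to a logarithmic factor and a constant enlargement of the class. Both numbers are governed by the apparent dimension. Three questions remain open. We do not know for which dictionaries a nearly optimal certificate can be computed in polynomial time. We have not determined the threshold when the noise may depend on the measurement vectors. Finally, the factor $\log^5(2n)$ is probably not optimal.

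\end{document}
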